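# A Horizon-Free Generalization Bound for Tuned Proximal Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learned solvers run proximal gradient descent on a convex objective whose parameters are tuned on example problems. Without a contraction-type assumption, the known sample complexity bounds grow with the number of iterations $T$ and say nothing about the solution reached in the limit. We remove the dependence on $T$. For $p$ parameters, $n$ variables and objectives such as the Lasso, $\tilde O(pn/\varepsilon^2)$ examples suffice for all horizons at once, including $T=\infty$. We also show that $\Omega(p\min\{n,\log T\}/\varepsilon^2)$ examples are necessary. Horizon-free bounds hold as well for semialgebraic and o-minimal convex objectives. The proof rests on a perturbation estimate for convex gradient flows that is uniform in time.

## 1 Introduction

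A tuned solver is an iterative algorithm whose parameters $\theta\in\Theta\subset\mathbb R^p$ are chosen from data. Given a problem instance $z$, the solver studied here forms a convex objective $F=g_{\theta,z}+h_{\theta,z}$ on $\mathbb R^n$, starts at $x_0(\theta,z)$, and computes

$$x_j=\operatorname{prox}_{\eta_j h}\big(x_{j-1}-\eta_j\nabla g(x_{j-1})\big),\qquad j=1,\dots,T. \tag{1}$$

Examples include unrolled soft thresholding with a learned dictionary, regression with tuned regularization weights, and meta-learning of an initialization. The statistical question is how many instances are needed to tune $\theta$.

Existing answers grow polynomially in $T$ (Gupta and Roughgarden, 2017; Sharma, 2025) or, at best, logarithmically (Behboodi et al., 2022). They leave open whether any growth is necessary for convex objectives. In particular, they do not decide whether a solver that is run to convergence can be tuned from finitely many instances. When $F$ has many minimizers, the limit of (1) depends on the whole trajectory, and the optimality conditions do not identify it.

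### 1.1 Our Contribution

We prove a generalization bound for (1) that does not depend on $T$ (Theorem 3). It requires no strong convexity, no uniqueness of minimizers, no bound on $\theta$, and no continuity in $\theta$. For objectives with polyhedral subdifferentials of size $O(n)$, the complexity term is $pn$ up to logarithms, which is optimal (Theorem 4). The conclusion fails if algebraic dependence on $\theta$ is replaced by Lipschitz dependence, or if (1) is replaced by Douglas–Rachford splitting (Theorem 5).

**Table 1: Nomenclature**

| | |
|---|---|
| $p$: number of parameters | $n$: number of variables |
| $m$: number of instances | $T$: number of iterations |
| $R$: scale of the problem | $L$: Lipschitz constant of the loss |
| $G_a$: proximal gradient step | $J_a$: proximal point step |
| $S_t$: gradient flow | $f=F-\min F$ |
| $\Lambda=(n+1)4^n$ | $C$: absolute constant, which may change between uses |

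## 2 Related Work

**Data-Driven Algorithm Design.** Gupta and Roughgarden (2017) introduced the problem of learning a step size. Sharma (2025) treats piecewise polynomial and Pfaffian objectives. The resulting pseudo-dimension bounds are at least linear in $T$, for example $\tilde O(nT)$ for the initial point. Sharma (2026) shows that such growth is unavoidable for piecewise quadratic, possibly discontinuous objectives under the iteration-count loss. We assume convexity and measure the quality of the output.

**Tuning with Exact Minimizers.** Balcan et al. (2022), Le et al. (2026) and Nguyen and Nguyen (2026) use real algebraic geometry to bound the pseudo-dimension when the inner problem is solved exactly. We use the same counting tools. Their setting covers neither early stopping nor the choice that gradient descent makes among several minimizers.

**Convex Gradient Curves.** Bounded convex gradient curves have finite length (Manselli and Pucci, 1991; Daniilidis et al., 2015; Gupta et al., 2021). Lemma 1 uses the mean-width argument of this literature. We recall an unpublished bound of order $4^n$ due to Angel, Bubeck, Merchán Rodríguez and Nazarov, and claim no novelty for that lemma. Lemma 2 is in the style of the discretization estimates of Moreau (1977) and Nochetto et al. (2000).

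**Unrolled and Implicit Networks.** The closest results are those of Behboodi et al. (2022) and Schnoor et al. (2021) for unrolled soft thresholding. Their complexity terms have order $p\log T$, or $(p+T)\log T$ when the step sizes are also learned. Wu Fung and Berkels (2024) obtain a depth-free bound for contractive operators by combining a perturbation estimate for the fixed point with a cover and Dudley's inequality. Our proof has the same three stages. Their estimate diverges as the contraction factor tends to one, and Theorem 5 shows that Lipschitz assumptions alone cannot repair this. We therefore cover graphs of operators instead of parameter vectors.

## 3 Preliminaries

Throughout, $g$ is convex with $1$-Lipschitz gradient, and $h$ is proper, closed and convex. Any other smoothness constant can be normalized to one by rescaling $F$. Norms are Euclidean.

A *schedule* $\eta$ is a finite or infinite sequence in $(0,1]$. The output $X(\theta,\eta,z)$ is the last iterate of (1), or its limit. For i.i.d. instances $z_1,\dots,z_m$ and losses $\ell_z:\mathbb R^n\to\mathbb R$, set

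$$\mathcal L(\theta,\eta)=\mathbb E\,\ell_z(X(\theta,\eta,z)),\qquad \hat{\mathcal L}(\theta,\eta)=\frac1m\sum_{i=1}^m\ell_{z_i}(X(\theta,\eta,z_i)).$$

We make the usual measurability assumptions.

Write $G_a=\operatorname{prox}_{ah}\circ(I-a\nabla g)$ for $0<a\le1$, and $J_a=\operatorname{prox}_{aF}$ for $a>0$. Let $S_t$ be the semigroup on $\operatorname{dom}F$ that solves $\dot x\in-\partial F(x)$ almost everywhere. We use the following standard facts (Brézis, 1973; Crandall and Liggett, 1971; Beck and Teboulle, 2009, Lemma 2.3).

- The maps $G_a$, $J_a$ and $S_t$ are nonexpansive.
- For $x\in\operatorname{dom}F$, the curve $a\mapsto J_ax$ is continuous and tends to $x$ as $a\downarrow0$. The curve $t\mapsto S_tx$ is absolutely continuous on bounded intervals, and $S_tx=\lim_{a\downarrow0}J_a^{\lfloor t/a\rfloor}x$.
- If $x,u\in\operatorname{dom}F$ and $x^+$ is any of $G_ax$, $J_ax$, $S_ax$, then

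$$\|x^+-u\|^2\le\|x-u\|^2+2a\,(F(u)-F(x^+)). \tag{2}$$

Taking $u=x$, and then $u=x^\star$ for a minimizer $x^\star$, gives

$$\|x^+-x\|^2\le 2a\,(f(x)-f(x^+)), \tag{3}$$

$$\|x^+-x^\star\|^2+2a f(x^+)\le\|x-x^\star\|^2. \tag{4}$$

**Remark 1.** If $F$ has a minimizer, then (1) converges for every infinite schedule. When $\sum\eta_j<\infty$, the path has finite length by (3) and Cauchy–Schwarz. Otherwise (3) and (4) give $f(x_j)\to0$. A cluster point is then a minimizer, and the distance to it is nonincreasing.

**Definition 1.** Let $E(\theta)\subset\mathbb R^d$ be a family of sets, and let $r\ge d$ and $N,\Delta\ge2$.

- The family is *polyhedral of format $(r,\Delta)$* if it is a union of at most $2^r$ projections of polyhedra $\{w\in\mathbb R^r:A(\theta)w\le b(\theta)\}$. Each polyhedron has at most $r$ rows, whose entries are polynomials of degree at most $\Delta$.
- It is *semialgebraic of format $(r,N,\Delta)$* if it is the projection of a subset of $\mathbb R^r$ defined by a Boolean combination of sign conditions on $N$ polynomials in $(\theta,w)$ of degree at most $\Delta$.

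All projections are onto the first $d$ coordinates.

**Definition 2.** Two sets are *$\rho$-close* if every point of either set is within distance $\rho$ of a point of the other.

We rely on two published results.

**Theorem 1** (Dudley's bound; Bartlett et al., 2017, Lemma A.5, with Shalev-Shwartz and Ben-David, 2014, Theorem 26.5). *Consider a class of functions bounded by $B$. Suppose its restriction to any $m$ points has an $\varepsilon$-cover of size $\mathcal N(\varepsilon)$ in the maximum norm. For any $\alpha\in(0,B)$, with probability at least $1-\delta$, all empirical means differ from their expectations by at most*

$$C\Big(\alpha+\frac1{\sqrt m}\int_\alpha^B\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+B\sqrt{\frac{\log(2/\delta)}m}\Big).$$

**Theorem 2** (Block elimination; Basu et al., 2006, Algorithm 14.1 and Theorem 7.30). *Let $\mathcal P_1,\dots,\mathcal P_M$ be lists of at most $N\ge2$ polynomials of degree at most $\Delta\ge2$ in $(\vartheta,w)\in\mathbb R^p\times\mathbb R^k$. There is a partition of $\mathbb R^p$ into at most $(M(N\Delta)^k)^{Cp}$ classes with the following property. For each $i$, the set of sign vectors attained by $\mathcal P_i(\vartheta,w)$ as $w$ ranges over $\mathbb R^k$ is constant on each class.*

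**Remark 2.** Block elimination replaces each list by $(N\Delta)^{O(k)}$ polynomials in $\vartheta$ of degree $\Delta^{O(k)}$. The classes are the connected components of the sign conditions of all these polynomials.

## 4 Generalization of Proximal Gradient Descent

We list the assumptions and the lemmas that lead to the bound. Proofs appear in Appendix A.

**Assumption 1 (Scale).** For every $(\theta,z)$ there is a minimizer $x^\star$ of $F$ such that $\|x_0\|\le R$, $\|x_0-x^\star\|\le R$ and $f(x_0)\le R^2$.

**Assumption 2 (Loss).** Each $\ell_z$ is $L$-Lipschitz, and $|\ell_z(0)|\le LR$.

**Assumption 3 (Description).** Consider the set $\{x_0\}$ and the graphs of $\nabla g$ and $\partial h$. One of the following holds.

- (a) For each $z$, they are polyhedral families of format $(r,\Delta)$.
- (b) For each $z$, they are semialgebraic families of format $(r,N,\Delta)$.
- (c) Instances are points of a Euclidean space, and the three families are definable, jointly in $(\theta,z)$, in an o-minimal expansion of the real field.

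In (a) and (b), the polynomials may depend on $z$ arbitrarily, and $r\ge2n$.

Replacing $F(x)$ by $F(Rx)/R^2$ and $x_0$ by $x_0/R$ preserves smoothness, step sizes and formats. The lemmas therefore take Assumption 1 with $R=1$. Define

$$\mathcal K=\{x:\|x-x^\star\|\le1,\ f(x)\le1\}\subset Q:=[-3,3]^n .$$

This set contains $x_0$. By (3) and (4), it is invariant under $G_a$, $J_a$ and $S_t$. A *proximal chain* is a finite sequence $y_k=J_{\tau_k}y_{k-1}$ with all $\tau_k>0$.

**Lemma 1 (Length).** *Every proximal chain and every flow trajectory that starts in $\mathcal K$ has length at most $\Lambda$.*

**Lemma 2 (Tracking).** *Let $y_0,\dots,y_K$ be a proximal chain from any $y_0\in\mathbb R^n$, with $\|y_k-y_{k-1}\|\le\lambda$ and $\sum_k\tau_k=t$. For every $x\in\mathcal K$,*

$$\|S_tx-y_K\|^2\le\|x-y_0\|^2+2\lambda\Lambda .$$

The durations $\tau_k$ are unrestricted here. A flow of any duration can thus be approximated by a bounded number of implicit steps, which lets us compare two objectives uniformly in time. Define

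$$\Gamma_G(a)=\{(u,v)\in Q^2:v=G_au\},\qquad \Gamma_J(t)=\{(u,v,\sigma)\in Q^2\times(0,1]:v=J_{\sigma t}u\}.$$

Primes refer to a second objective $F'$ that also satisfies Assumption 1.

**Lemma 3 (Stability Uniform in Time).** *Let $\varepsilon\in(0,1]$, $t,t'>0$ and $\rho=\varepsilon^4/(5000\Lambda^3)$. If $\Gamma_J(t)$ and $\Gamma'_J(t')$ are $\rho$-close, then*

$$\|S_tx-S'_{t'}x'\|\le\|x-x'\|+\varepsilon\qquad\text{for all }x\in\mathcal K,\ x'\in\mathcal K'.$$

**Lemma 4 (Reduction to Flows).** *For $\varepsilon\in(0,\frac12]$ there are an integer $k_0\le C\varepsilon^{-2}\log(1/\varepsilon)$ and a set $\mathcal G\subset(0,\infty)$ of size at most $\varepsilon^{-C}$ with the following property. For every finite schedule there are $k\le k_0$, a time $t>0$ and a word $(t_1,a_1,\dots,t_k,a_k)$ over $\mathcal G$, with all $a_i\le1$, such that for every $(\theta,z)$,*

$$\|X(\theta,\eta,z)-S_t\,G_{a_k}S_{t_k}\cdots G_{a_1}S_{t_1}x_0\|\le\varepsilon. \tag{5}$$

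**Lemma 5 (Number of Graphs).** *Fix $z_1,\dots,z_m$, a finite set $\mathcal G\subset(0,\infty)$ and $\rho\in(0,1)$. To each $(\theta,t)\in\Theta\times(0,\infty)$ attach, for every $z_i$, the sets*

$$\{x_0\},\qquad\Gamma_G(a)\ \ (a\in\mathcal G,\ a\le1),\qquad\Gamma_J(a)\ \ (a\in\mathcal G),\qquad\Gamma_J(t).$$

*There are at most $M=m(2|\mathcal G|+2)$ such sets. Under Assumption 3, the pairs $(\theta,t)$ can be partitioned into at most $e^{CH}$ classes so that corresponding sets are $\rho$-close within each class. In cases (a), (b) and (c) respectively,*

$$H=p\Big(r+\log\frac{M\Delta}\rho\Big),\qquad H=p\Big(r\log(rN\Delta)+n\log\frac1\rho+\log M\Big),\qquad H=V\Big(n\log\frac{2n}\rho+\log M\Big).$$

*The finite constant $V$ depends only on the definable families.*

**Lemma 6 (Covering Number).** *Under Assumption 3, for $\varepsilon\in(0,\frac12]$, the vectors $(X(\theta,\eta,z_i))_{i\le m}$ over all $\theta$ and all schedules have a $2\varepsilon$-cover in the norm $\max_i\|\cdot\|$. The logarithm of its size is at most $C(D(\varepsilon)+\varepsilon^{-2}\log^2(1/\varepsilon))$, where*

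$$D(\varepsilon)=\begin{cases}p\,\big(r+\log(m\Delta/\varepsilon)\big)&\text{in case (a)},\\ p\,\big(r\log(rN\Delta)+n^2+n\log(m/\varepsilon)\big)&\text{in case (b)},\\ V\big(n^2+n\log(m/\varepsilon)\big)&\text{in case (c)}.\end{cases}$$

These lemmas give the main theorem, in which $R$ is again arbitrary.

**Theorem 3 (Horizon-Free Generalization Bound).** *Let Assumptions 1–3 hold, let $m\ge4$, and put $D=D(1/m)$. With probability at least $1-\delta$, for all $\theta\in\Theta$ and all finite or infinite schedules $\eta$,*

$$|\mathcal L(\theta,\eta)-\hat{\mathcal L}(\theta,\eta)|\le CLR\sqrt{\frac{D+\log^4m+\log(2/\delta)}{m}} .$$

*In case (a), $D\le2p\,(r+\log(m\Delta))$.*

Because the bound is uniform, it applies to any procedure that tunes the objective, the initialization, the step sizes and the horizon together. The length $\Lambda$ is exponential in $n$, but it enters only through $\log(1/\rho)$. This is why the dependence on $n$ is polynomial in cases (a) and (b).

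## 5 Example Objectives

In this section, all coefficients and $x_0$ are polynomials in $\theta$ of degree at most $\Delta$.

### 5.1 Unrolled Soft Thresholding

Let $g(x)=\frac12\|A(\theta)x-y\|^2$, $h(x)=\sum_i\lambda_i(\theta)|x_i|$ and $x_0=0$. Suppose that $\|A(\theta)\|_{\rm op}\le1$, $\|y\|\le B$ and $\lambda_i(\theta)\ge\lambda_0>0$.

**Lemma 7.** *Assumption 1 holds with $R=\max\{B,B^2/(2\lambda_0)\}$, and Assumption 3(a) holds with format $(4n,2\Delta)$.*

Hence $D=O(p(n+\log(m\Delta)))$, with no rank or incoherence condition on $A$. The decoder of Behboodi et al. (2022) multiplies the last iterate by a learned orthogonal matrix $U$. In the variable $Ux$, it is iteration (1) with $h=\lambda\|U^\top\cdot\|_1$, which has the same format.

### 5.2 Constrained Quadratic Programs

Let $g$ be quadratic, and let $h$ be the indicator of $\{x:B(\theta)x\le c(\theta)\}$ with $\nu$ constraints.

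**Lemma 8.** *Assumption 3(a) holds with format $(O(n+\nu),\Delta)$.*

The projection can be discontinuous in $\theta$ here, so Lipschitz arguments do not apply even to a single step.

### 5.3 Group Lasso and Logistic Regression

**Lemma 9.** *Least squares with a weighted group Lasso penalty on disjoint groups satisfies Assumption 3(b) with format $(O(n),O(n),2\Delta+2)$. Logistic regression on a fixed number of data points, with any of the above choices of $h$, satisfies Assumption 3(c).*

## 6 Lower Bounds

The next result uses bit extraction, as in Bartlett et al. (1998). Here the bits are read, with a constant margin, by a convex quadratic program. Excess loss is measured against the best $\theta$ for the given $T$-step solver.

**Theorem 4 (Lower Bound).** *Let $k=\min\{n,\lfloor\frac1{13}\log_2T\rfloor\}\ge1$, and run (1) for $T$ unit steps. There is a family of box-constrained least squares problems with $\Theta=[-1,1]^p$ that satisfies Assumptions 1, 2 and 3(a) with $R=2$, $L=1$ and format $(4n,2)$, and has the following property. For $m\ge pk$, every learner has expected excess loss at least $\frac1{20}\sqrt{pk/m}$ under some distribution.*

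Thus the term $pn$ in Theorem 3 is optimal. The step map in this construction is also $1$-Lipschitz in $\theta$. For any such family on $[-1,1]^p$ with fixed $x_0$ and unit steps, the output is $T$-Lipschitz in $\theta$, which gives the familiar complexity $p\log T$. For families that are both Lipschitz and polyhedral of format $(O(n),O(1))$, the worst-case complexity is therefore

$$p\,\min\{n,\log T\},$$

up to constants and logarithms in $m$. It grows logarithmically until $T=2^{\Theta(n)}$ and then stops growing.

**Theorem 5 (Necessity of the Setting).** *Let $k=\lfloor\frac18\log_2T\rfloor\ge1$, $m\ge k$ and $\Theta=[0,1]$. In each setting below, with $1$-Lipschitz losses and outputs in the unit ball, every learner has expected excess loss at least $\frac1{20}\sqrt{k/m}$ under some distribution.*

1. *The solver takes $T$ unit gradient steps on convex quadratics in one variable, whose gradients are $\pi$-Lipschitz in $\theta$.*
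2. *The solver takes $T$ Douglas–Rachford steps for two lines in the plane, whose slopes are linear in $\theta$.*

Alternating projections for the same two lines is an instance of (1), so Theorem 3 covers it. Two nonexpansive solvers for one convex problem can therefore have bounded and unbounded sample complexity, respectively.

## 7 Conclusion

For convex objectives of bounded descriptive complexity, the number of instances needed to tune proximal gradient descent is bounded independently of the horizon. The bound is optimal up to logarithms for polyhedral families of size $O(n)$. For general semialgebraic families of that size, a factor of $n$ remains between our upper and lower bounds. The results concern Lipschitz losses of the output and steps no larger than the inverse smoothness constant. They do not address momentum, iteration-count losses, or the computational cost of tuning.

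# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

Let $y_0,\dots,y_K$ be a proximal chain in $\mathcal K$, and let $\mathbb B$ be the unit ball. We show that each step increases a bounded potential in proportion to its length.

**Step 1.** We have $y_{k-1}-y_k\in\tau_k\partial F(y_k)$, and $F(y_l)\le F(y_k)$ for $l\ge k$. The subgradient inequality gives

$$\langle y_k-y_{k-1},\,y_l-y_k\rangle\ge0\qquad(l\ge k).$$

Hence $\|y_l-y_k\|$ is nonincreasing in $k$ for $k\le l$. For $k\le j\le l$, expanding $\|y_l-y_j\|^2\le\|y_l-y_k\|^2$ then yields $\langle y_j-y_k,y_l-y_k\rangle\ge0$.

**Step 2.** Fix $k$ with $y_k\ne y_{k-1}$, and let $v$ be the unit vector along $y_k-y_{k-1}$. Let $\mathcal C$ be the convex cone generated by $v$ and the vectors $y_l-y_k$ with $l>k$. By Step 1, it is contained in its dual cone $\mathcal C^*=\{u:\langle u,c\rangle\ge0\ \forall c\in\mathcal C\}$. Put $W=\mathcal C^*\cap\mathbb B$.

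Moreau's decomposition writes each $u\in\mathbb B$ as $c-c'$, with $c\in\mathcal C$ and $c'\in\mathcal C^*$ orthogonal. Thus $\mathbb B\subset W-W$. The inequality $\operatorname{vol}(W-W)\le\binom{2n}n\operatorname{vol}W$ of Rogers and Shephard (1957) gives $\operatorname{vol}W\ge4^{-n}\operatorname{vol}\mathbb B$.

We have $v\in W$ and $\langle u,v\rangle\ge0$ on $W$. So for $s\in[0,1]$, the inequality $\langle u,v\rangle\ge s$ holds on the subset $(1-s)W+sv$ of $W$. Therefore

$$\int_W\langle u,v\rangle\,du\ge\operatorname{vol}W\int_0^1(1-s)^n\,ds\ge\frac{\operatorname{vol}\mathbb B}{\Lambda}.$$

**Step 3.** Let $\mu_k(u)=\min_{l\ge k}\langle u,y_l-x^\star\rangle$. This is nondecreasing in $k$ for every $u$. For $u\in W$,

$$\mu_k(u)-\mu_{k-1}(u)=\|y_k-y_{k-1}\|\,\langle u,v\rangle .$$

The average of $\mu_k$ over $\mathbb B$ therefore increases by at least $\|y_k-y_{k-1}\|/\Lambda$ at step $k$. It is at least $-1$ for $k=0$ and equals $0$ for $k=K$. This proves the claim for chains.

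Every polygon inscribed in a flow trajectory is a limit of polygons inscribed in the chains $(J_a^jx)_j$. The same bound follows for flows. ∎

### A.2 Proof of Lemma 2

Put $s_k=\tau_1+\dots+\tau_k$ and $x(s)=S_sx$. Let $y(s)$ be the piecewise linear curve with $y(s_k)=y_k$. For almost every $s\in(s_{k-1},s_k)$,

$$-\dot x\in\partial F(x(s)),\qquad-\dot y\in\partial F(y_k),\qquad y_k-y(s)=(s_k-s)\dot y .$$

Monotonicity of $\partial F$ gives $\langle\dot x-\dot y,x(s)-y_k\rangle\le0$. Consequently,

$$\frac12\frac d{ds}\|x(s)-y(s)\|^2\le\langle\dot x-\dot y,\,y_k-y(s)\rangle\le\langle\dot x,\,y_k-y(s)\rangle\le\lambda\|\dot x\|.$$

Integrate over $[0,t]$ and apply Lemma 1. ∎

### A.3 Proof of Lemma 3

Set $\lambda=\varepsilon^2/(25\Lambda)$, so that $\rho=\lambda^2/(8\Lambda)$. We build a short chain for $F$, copy it to $F'$, and correct its total duration.

**Step 1.** Build a chain of total duration $t$ from $y_0=x$ as follows. If a step using all the remaining time moves by at most $\lambda$, take it and stop. Otherwise, by continuity, a step of shorter duration moves by exactly $\lambda$, and we take that step.

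By Lemma 1, the process stops after $K\le\Lambda/\lambda+1\le2\Lambda/\lambda$ steps. In particular, $K\rho\le\lambda/4$. Write the durations as $\sigma_kt$, where $\sum_k\sigma_k=1$. Lemma 2 gives

$$\|S_tx-y_K\|\le\sqrt{2\lambda\Lambda}.$$

**Step 2.** The chain stays in $\mathcal K\subset Q$, so $(y_{k-1},y_k,\sigma_k)\in\Gamma_J(t)$. Choose $(u_k,v_k,\sigma'_k)\in\Gamma'_J(t')$ within distance $\rho$ of this point. Define $y'_0=x$ and $y'_k=J'_{\sigma'_kt'}y'_{k-1}$. Since $v_k=J'_{\sigma'_kt'}u_k$,

$$\|y'_k-y_k\|\le\|y'_{k-1}-u_k\|+\rho\le\|y'_{k-1}-y_{k-1}\|+2\rho .$$

Hence $\|y'_k-y_k\|\le\lambda/2$ for all $k$, and every step of the primed chain has length at most $2\lambda$. With $\bar\sigma=\sum_k\sigma'_k$, Lemma 2 applied to $F'$ gives

$$\|S'_{\bar\sigma t'}x'-y'_K\|\le\|x-x'\|+2\sqrt{\lambda\Lambda}.$$

**Step 3.** We have $|\bar\sigma-1|\le K\rho\le\lambda/4$. At time $\min\{\bar\sigma,1\}t'\ge t'/2$, inequality (4) shows that the primed flow has $f'\le1/t'$. By (3),

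$$\|S'_{\bar\sigma t'}x'-S'_{t'}x'\|^2\le2|\bar\sigma-1|\le\lambda/2 .$$

Adding the four distances gives

$$\|S_tx-S'_{t'}x'\|\le\|x-x'\|+(\sqrt2+2)\sqrt{\lambda\Lambda}+\lambda/2+\sqrt{\lambda/2}\le\|x-x'\|+5\sqrt{\lambda\Lambda}.$$

The last term equals $\varepsilon$. ∎

### A.4 Proof of Lemma 4

Let $\gamma=\varepsilon^2/12$, $s_j=\eta_1+\dots+\eta_j$ and $f_j=f(x_j)$. Call step $j$ *long* if $\eta_j>\gamma(1+s_{j-1})$, and *short* otherwise. This depends only on the schedule.

**Step 1.** Set $\tilde x_0=x_0$. Let $\tilde x_j=G_{\eta_j}\tilde x_{j-1}$ for long steps and $\tilde x_j=S_{\eta_j}\tilde x_{j-1}$ for short steps. A long step does not increase $\|x_j-\tilde x_j\|$. For a short step, two applications of (2) give

$$\|x_j-\tilde x_j\|^2\le\|x_{j-1}-\tilde x_j\|^2+2\eta_j(f(\tilde x_j)-f_j)\le\|x_{j-1}-\tilde x_{j-1}\|^2+2\eta_j(f_{j-1}-f_j).$$

By (4), $\sum_j\eta_jf_j\le\frac12$. Summation by parts now yields

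$$\|x_T-\tilde x_T\|^2\le2\gamma\sum_{j=1}^T(1+s_{j-1})(f_{j-1}-f_j)\le2\gamma\Big(f_0+\sum_j\eta_jf_j\Big)\le3\gamma=\frac{\varepsilon^2}4 .$$

**Step 2.** A long step multiplies $1+s_{j-1}$ by more than $1+\gamma$. Since $\eta_j\le1$, it can occur only while $1+s_{j-1}<1/\gamma$. The number of long steps is therefore at most

$$k_0=1+\big\lfloor\log(1/\gamma)/\log(1+\gamma)\big\rfloor .$$

After consecutive flows are merged, $\tilde x_T$ has the form in (5), with $a_i\in(\gamma,1]$, $t_i\in[0,1/\gamma]$ and $t\ge0$.

**Step 3.** Let $q=\lceil8(2k_0+1)^2/\varepsilon^2\rceil\ge1/\gamma$ and $\mathcal G=\{i/q:1\le i\le q/\gamma+1\}$. Round each $a_i$ and $t_i$ up to an element of $\mathcal G$, and replace $t$ by $t+1/q$. The rounded $a_i$ are still at most $1$.

On $\mathcal K$, each flow changes by at most $\sqrt{2/q}$, by (3). For a step $a$ rounded to $b$, put $u=x-G_ax$ and $v=x-G_bx$. Monotonicity of $\partial h$ gives $\langle u/a-v/b,\,v-u\rangle\ge0$. Together with (3), this implies

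$$\|u-v\|\le(b/a-1)\|u\|\le(b-a)\sqrt{2/a}\le\sqrt{2/q},$$

where we used $b-a\le1/q<a$. All factors are nonexpansive and preserve $\mathcal K$. Replacing them one at a time costs at most $(2k_0+1)\sqrt{2/q}\le\varepsilon/2$. ∎

### A.5 Proof of Lemma 5

Write $\vartheta=(\theta,t)\in\mathbb R^{p+1}$. The optimality conditions of the two steps are

$$v=G_au\iff u=v+a(\xi+\zeta)\ \text{ for }\xi=\nabla g(u)\text{ and some }\zeta\in\partial h(v),$$

$$v=J_{\sigma t}u\iff u=v+\sigma t(\xi+\zeta)\ \text{ for }\xi=\nabla g(v)\text{ and some }\zeta\in\partial h(v).$$

We include the constraints defining $Q$ in all descriptions. Each attached set $E(\vartheta)$ then lies in $[-3,3]^d$ for some $d\le2n+1$.

**Case (a).** We have $E(\vartheta)=\bigcup_{\sigma\in(0,1]}E(\vartheta,\sigma)$, where the slices are polyhedral of format $(r',\Delta)$ in the parameters $(\vartheta,\sigma)$, with $r'=O(r)$. For $\Gamma_J$, the slice fixes the last coordinate to $\sigma$. For the other sets, it does not depend on $\sigma$.

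Consider one polyhedron $\{Aw\le b\}$ in the description of a slice, padded to $r'$ rows. Put it in the standard form $\{\tilde w\ge0:[A,-A,I]\tilde w=b\}$. Its contribution to the slice is its image under a fixed linear map $\Pi$. This image is bounded, so it is the convex hull of the images of the vertices.

The matrix $[A,-A,I]$ has full row rank. The vertices are therefore the nonnegative basic solutions, and there are at most $2^{3r'}$ choices of basis. By Cramer's rule, the entries of a basic solution are ratios of polynomials in $(\vartheta,\sigma)$ of degree at most $r'\Delta$, with a common denominator. Hence the signs of $O(r+d^{3/2}/\rho)$ polynomials of this degree determine:

- whether the basic solution exists and is nonnegative;
- how each coordinate of its image under $\Pi$ compares with each multiple of $\rho/\sqrt d$ in $[-3,3]$.

Collect these polynomials over all polyhedra and bases of $E$, and add $\sigma$ and $1-\sigma$. The list has at most $2^{O(r)}/\rho$ members.

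Suppose $(\vartheta,\sigma)$ and $(\vartheta',\sigma')$ give the same signs, with $\sigma\in(0,1]$. Then $\sigma'\in(0,1]$, the same bases are feasible, and corresponding images are within distance $\rho$. Taking the same convex combinations shows that the two slices are $\rho$-close.

Apply Theorem 2 to these lists, with $\sigma$ as the only eliminated variable. If $\vartheta$ and $\vartheta'$ lie in one class, every $\sigma\in(0,1]$ has a partner $\sigma'$ with the same signs, and conversely. Thus $E(\vartheta)$ and $E(\vartheta')$ are $\rho$-close. The number of classes is at most $(M2^{O(r)}\Delta/\rho)^{C(p+1)}$.

**Case (b).** Cover $[-3,3]^d$ by at most $(7\sqrt d/\rho)^d$ cubes of diameter at most $\rho$. Two sets that meet the same cubes are $\rho$-close. The statement that $E(\vartheta)$ meets a given cube is an existential formula in $O(r)$ variables, with $O(N+n)$ polynomials of degree at most $\Delta$. Apply Theorem 2 with one list for each pair of an attached set and a cube.

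**Case (c).** Use the same cube tests. For each of the four types of attached set, a test is specified by $z$, $a$ and the cube. Its outcome is definable jointly in these data and $\vartheta$. Definable families have finite VC dimension (van den Dries, 1998, Chapter 5). Let $V$ be one plus the sum of the four VC dimensions. By the Sauer–Shelah lemma, the tests have at most $(1+M(7\sqrt d/\rho)^d)^V$ joint outcomes, with $d=2n+1$. ∎

### A.6 Proof of Lemma 6

Take $k_0$ and $\mathcal G$ from Lemma 4. Set $\varepsilon_1=\varepsilon/(2k_0+2)$, and apply Lemma 5 with $\rho=\varepsilon_1^4/(5000\Lambda^3)$. Then

$$\log(1/\rho)\le C(n+\log(1/\varepsilon)),\qquad\log M\le C\log(m/\varepsilon).$$

There are therefore at most $e^{CD(\varepsilon)}$ classes.

Fix a word, an instance $z_i$, and pairs $(\theta,t)$, $(\theta',t')$ in one class. Compare the two compositions in (5) factor by factor. Their initial points differ by at most $\rho$. By Lemma 3, each flow adds at most $\varepsilon_1$ to the distance.

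For a gradient step at $x\in\mathcal K$, choose $(u,G'_au)\in\Gamma'_G(a)$ within distance $\rho$ of $(x,G_ax)$. Then

$$\|G_ax-G'_ax'\|\le\rho+\|u-x'\|\le\|x-x'\|+2\rho .$$

Since $2\rho\le\varepsilon_1$, the two compositions differ by at most $(2k_0+2)\varepsilon_1=\varepsilon$.

Choose one representative of each class and combine it with every word. By Lemma 4, this gives a $2\varepsilon$-cover for finite schedules. The number of words is at most $(k_0+1)|\mathcal G|^{2k_0}$, whose logarithm is $O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

The output vector of an infinite schedule is the limit of those of its truncations. A finite union of closed balls is closed, so the same cover contains it. ∎

### A.7 Proof of Theorem 3

Rescale so that $R=L=1$. Outputs then have norm at most $3$, so the losses are bounded by $4$. A cover of the outputs gives a cover of the losses of the same radius. Lemma 6 yields

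$$\int_{1/\sqrt m}^4\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\le C\sqrt D+C\int_{1/\sqrt m}^1\frac{\log(2/\varepsilon)}{\varepsilon}\,d\varepsilon\le C\big(\sqrt D+\log^2m\big).$$

Apply Theorem 1 with $\alpha=1/\sqrt m$ and undo the scaling. ∎

### A.8 Proofs of Lemmas 7–9

For Lemma 7, the objective is coercive and $\lambda_0\|x^\star\|_1\le F(0)\le B^2/2$. This gives Assumption 1. The graph of $\nabla g$ is defined by $n$ linear equations. Moreover, $\zeta\in\partial h(x)$ exactly when each coordinate satisfies one of

$$(x_i\ge0,\ \zeta_i=\lambda_i),\qquad(x_i\le0,\ \zeta_i=-\lambda_i),\qquad(x_i=0,\ |\zeta_i|\le\lambda_i).$$

These choices give $3^n$ polyhedra with at most $4n$ inequalities each.

For Lemma 8, $\zeta\in\partial h(x)$ exactly when $Bx\le c$ and $\zeta=B^\top\mu$ for some $\mu\ge0$ supported on active constraints. Prescribing a set of active constraints that contains the support gives $2^\nu$ polyhedra in $(x,\zeta,\mu)$.

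For Lemma 9, $\zeta$ is a subgradient of $\lambda\|\cdot\|$ at $x$ exactly when $\|\zeta\|^2\le\lambda^2$, $\langle\zeta,x\rangle\ge0$ and $\langle\zeta,x\rangle^2=\lambda^2\|x\|^2$. Apply this to each group. For logistic regression, take the data and all polynomial coefficients as the coordinates of $z$. The graphs are then definable in the real exponential field, which is o-minimal (Wilkie, 1996). ∎

### A.9 Proof of Theorem 4

**Step 1.** We begin with a standard reduction. Suppose there are $d$ problems, each with a designated output coordinate $\varphi_i(\theta)\in[-1,1]$. Suppose also that for every $\beta\in\{\pm1\}^d$, some $\theta$ satisfies $\beta_i\varphi_i(\theta)\ge\frac12$ for all $i$.

An instance is a pair $(i,\omega)$ with $\omega\in\{\pm1\}$, and its loss is $-\omega\varphi_i$. Under $P_\beta$, let $i$ be uniform and $\mathbb E[\omega\mid i]=\gamma\beta_i$, where $\gamma=\frac15\sqrt{d/m}\le\frac15$. The expected loss is $-\frac\gamma d\sum_i\beta_i\varphi_i(\theta)$, so its infimum is at most $-\gamma/2$.

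If $\beta$ and $\beta'$ differ in one coordinate, the KL divergence between their $m$-sample laws is

$$\frac md\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3m\gamma^2}d=\frac3{25}.$$

By Pinsker's inequality, their total variation distance is below $\frac14$. For uniform $\beta$, any learner $\hat\theta$ therefore has $\mathbb E[\beta_i\varphi_i(\hat\theta)]\le\frac14$. Its expected excess loss is at least $\gamma/4=\frac1{20}\sqrt{d/m}$ for some $\beta$.

**Step 2.** For $u\in[-1,1]$ and $b\in\mathbb R^k$, define

$$e_j=u-\sum_{l<j}4^{-l}b_l-\tfrac12\,4^{-j}b_j,\qquad\Phi_u(b)=\frac12\sum_{j=1}^k4^{-j}e_j^2 .$$

This is a convex quadratic whose Hessian has norm at most $1$.

Fix $\beta\in\{\pm1\}^k$ and $u=\sum_l4^{-l}\beta_l$. At $b=\beta$ we have $\frac16 4^{-j}\le\beta_je_j\le\frac56 4^{-j}$. Hence

$$-\beta_j\,\partial_j\Phi_u(\beta)=4^{-j}\beta_j\Big(\tfrac12\,4^{-j}e_j+\sum_{l>j}4^{-l}e_l\Big)\ge64^{-j}\Big(\frac1{12}-\frac1{18}\Big)=\frac{64^{-j}}{36}.$$

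By convexity, for every $b\in[-1,1]^k$,

$$\Phi_u(b)-\Phi_u(\beta)\ge\frac{64^{-k}}{36}\sum_{j=1}^k(1-\beta_jb_j). \tag{6}$$

**Step 3.** Define problem $(i,j)\in[p]\times[k]$ as follows. Put $b_j(x)=x_j$, and $b_l(x)=\sqrt k\,x_l$ for the other $l\le k$. Let $g(x)=\Phi_{\theta_i}(b(x))/k$ and $x_0=0$. Let $h$ be the indicator of the box

$$\{x:\ b(x)\in[-1,1]^k,\ x_l=0\text{ for }l>k\}.$$

The gradient of $g$ is affine in $(x,\theta)$ and $1$-Lipschitz in each argument. The box lies in the ball of radius $\sqrt2$, and $g(0)\le1$. The graph of $\partial h$ has at most three pieces per coordinate, as in Section A.8. The stated assumptions therefore hold.

Given signs $(\beta_{ij})$, set $\theta_i=\sum_l4^{-l}\beta_{il}$. By (3) and (4), the output $X$ after $T$ unit steps has $f(X)\le1/T$. On problem $(i,j)$, inequality (6) gives

$$1-\beta_{ij}X_j\le\frac{36k\,64^k}{T}\le\frac12,$$

because $T\ge2^{13k}\ge72k\,64^k$. Step 1 applies with $d=pk$. ∎

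### A.10 Proof of Theorem 5

For $b\in\{0,1\}^k$, set $\theta=\sum_lb_l16^{-l}$. The number $16^j\theta$ is the sum of an even integer, $b_j$, and a remainder in $[0,\frac1{15}]$. Hence

$$(-1)^{b_j}\cos(\pi16^j\theta)\ge\cos(\pi/15)>0.97 .$$

For part 1, let problem $j$ have $g(x)=\frac12 16^{-j}(x-\cos(\pi16^j\theta))^2$, $h=0$ and $x_0=0$. Its output is $(1-(1-16^{-j})^T)\cos(\pi16^j\theta)$. Since $T\ge256^k$, this has sign $(-1)^{b_j}$ and magnitude at least $\frac12$.

For part 2, let problem $j$ consist of the horizontal axis and the line through the origin with slope $u=\pi16^j\theta/T$. The Douglas–Rachford operator is the average of the identity and the product of the two reflections. With $\phi=\arctan u$, it equals $\cos\phi$ times the rotation by $\phi$. Starting from $(1,0)$, the first coordinate after $T$ steps is $(\cos\phi)^T\cos(T\phi)$. Projecting the iterate onto the horizontal axis leaves this coordinate unchanged.

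For the chosen $\theta\le\frac1{15}$, we have $Tu^2\le\frac1{16}$. Therefore

$$(\cos\phi)^T=(1+u^2)^{-T/2}\ge\frac{31}{32},\qquad|T\phi-\pi16^j\theta|\le\frac{Tu^3}3\le\frac1{48}.$$

The first coordinate again has sign $(-1)^{b_j}$ and magnitude at least $\frac12$.

In both parts, Step 1 of Section A.9 applies with $d=k$. ∎
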